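\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumerate}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cyl}{\mathcal{C}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

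\title{Second order regularity for the PDE of prediction\\ with any number of experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial prediction with expert advice leads to a degenerate elliptic equation in which the Hessian of the solution selects the adversary's moves. The solution is known to be $C^2$ for at most five experts, from explicit formulas, and only $C^{1,1}$ beyond that. We develop a second order regularity theory for any number of experts. The equation holds at every point, with a classical second derivative in an optimal direction. At the state where the game begins, the full Hessian exists and satisfies a H\"older estimate. This is an Evans--Krylov theorem in which permutation invariance replaces uniform ellipticity, and it shows that near this state every optimal adversary splits the experts in half. We also show that the estimate does not extend to the whole space: for three or more experts, there are smooth, convex, permutation invariant payoffs, arbitrarily close to the maximum regret, whose solutions fail to be twice differentiable on an interface between optimal strategies.
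\end{abstract}

\section{Introduction}

In prediction with expert advice, a player repeatedly chooses one of $n$ experts to follow, while an adversary decides which experts are correct. The state of the game is the vector $x\in\R^n$ of the player's regrets. When the game stops the player pays $g(x)$, and the standard payoff is the maximum regret $g(x)=\max_i x_i$. If the game stops with a small probability at each step, then its rescaled value converges \cite{DK} to the viscosity solution of
\begin{equation}\label{eq:pde}
u-\frac12\max_{\v\in\B^n}\v^T\nabla^2u\,\v=g\ \ \text{on }\R^n,\qquad \B^n=\{0,1\}^n.
\end{equation}
We write $u_n$ for the solution with the maximum regret payoff. The player's strategy is read from $\nabla u$. The adversary picks a direction $\v$ attaining the maximum in \eqref{eq:pde}, and tosses a fair coin to decide between advancing the experts in $\v$ and those in $\one-\v$.

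This description of the adversary presumes that $u$ has second derivatives. It is not enough to have them almost everywhere. The game starts at the origin, and since each move is a diffusion of rank one, optimal play can remain in a null set forever. The same degeneracy puts \eqref{eq:pde} outside the classical regularity theory. This paper studies which second derivatives exist, and where.

\subsection{Background}

The two and three expert games were solved in \cite{Cover,GPS}. Formulas for $u_n$ are given in \cite{DK} for $n\le3$, in \cite{BEZ} for $n=4$, and in \cite{CD5,BEK} for $n=5$. All of them define $C^2$ functions. Calder, Drenska and Mosaphir \cite{CDM} pointed out that no general theory accounts for the smoothness of the explicit solutions. On the basis of computations for $n\le10$, they conjectured that no single rank ordered direction is optimal everywhere when $n\geq6$. They also suggested that the solution might then fail to lie in $C^{2,1}(\R^n)$, and might fail to be $C^2$ across interfaces between strategies. Calder and Drenska \cite{CD6} proved the conjecture on optimal directions and showed that $u_n\in C^{1,1}(\R^n)$ for all $n$. To our knowledge, nothing beyond $C^{1,1}$ was known for $n\ge6$, even at the origin.

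For uniformly elliptic convex equations, the Evans--Krylov theorem \cite{Evans,Kr82} gives $C^{2,\alpha}$ regularity. Its proof combines two facts \cite{CC}: second differences of the solution are supersolutions of a linear equation, and such supersolutions obey a weak Harnack inequality. Only the first survives in our setting. For degenerate Bellman equations one has bounds on generalized second derivatives, with the equation holding almost everywhere \cite{Kr80,Zhou}, and first order differentiability in the diffusion directions \cite{FFR}. Rotational symmetry has been used to gain regularity for uniformly elliptic equations; see \cite{Chu} and the references there. Our symmetry group is finite, so it does not lower the dimension. We use it instead as a substitute for the Harnack inequality.

\subsection{Main results and open problems}

We call a payoff $g$ \emph{admissible} if it is convex, Lipschitz continuous, and satisfies $g(x+s\one)=g(x)+s$. Throughout, $n\geq2$, $g$ is admissible, and $u$ is the viscosity solution of \eqref{eq:pde} with linear growth. Then $u\in C^{1,1}(\R^n)$; see Lemma \ref{lem:basic}. We write $\partial_\xi u=\xi\cdot\nabla u$ and
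\[
\nabla_h^2u(x,\xi)=\frac{u(x+h\xi)-2u(x)+u(x-h\xi)}{h^2}.
\]
We say $\v\in\B^n$ is \emph{optimal at $x$} if $\nabla_h^2u(x,\v)\to2(u(x)-g(x))$ as $h\to0$.

Our first result is that the equation has no exceptional points.

\begin{theorem}\label{thm:everywhere}
For every $x\in\R^n$ there is $\v\in\B^n$ such that the function $\partial_\v u:\R^n\to\R$ is differentiable at $x$ and
\[
u(x)-\frac12\partial_\v\partial_\v u(x)=g(x),\qquad
\partial_\v\partial_\v u(x)=\max_{\w\in\B^n}\limsup_{h\to0}\nabla_h^2u(x,\w).
\]
If $g$ is the maximum regret and $x_i=x_j=\max_kx_k$, then $u_{x_i}-u_{x_j}$ is also differentiable at $x$.
\end{theorem}

Let $P=I-\frac1n\one\one^T$, so that $|Px|$ is the distance from $x$ to the line on which all experts are tied. Our main regularity result concerns this line.

\begin{theorem}\label{thm:holder}
There is $\alpha\in(0,1)$, depending only on $n$, with the following property. If $g$ is permutation invariant, then $\nabla u$ is differentiable at the origin and there is $C>0$ such that
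\begin{equation}\label{eq:holder}
|\nabla^2u(x)-\lambda P|\le C|Px|^\alpha\ \ \text{for a.e. }x\in\R^n,\qquad
\lambda=\frac{2n\,(u(0)-g(0))}{\lfloor n^2/4\rfloor}.
\end{equation}
\end{theorem}

This describes how both sides open the game, for any number of experts. We call $\v$ \emph{balanced} if it has $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ ones.

\begin{corollary}\label{cor:opening}
Let $g$ be the maximum regret and let $\eta=2n^2u_n(0)/\lfloor n^2/4\rfloor$. The following hold as $|Px|\to0$.
\begin{enumerate}[\normalfont(i)]
\item The optimal player satisfies $\partial_{\e_i}u_n(x)=e^{\eta x_i}/\sum_je^{\eta x_j}+O(|Px|^{1+\alpha})$.
\item If $\v$ has $k$ ones, then the upper and lower limits as $h\to0$ of its optimality score $\nabla_h^2u_n(x,\v)/2(u_n(x)-g(x))$ are $k(n-k)/\lfloor n^2/4\rfloor+O(|Px|^\alpha)$.
\item For $|Px|$ small enough, every optimal direction at $x$ is balanced.
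\end{enumerate}
\end{corollary}

We next show that these theorems cannot be improved to $C^2$ regularity on $\R^n$. The loss of regularity at interfaces envisaged in \cite{CDM} does occur, and it is not caused by roughness of the payoff.

\begin{theorem}\label{thm:singular}
Let $n\ge3$ and $\eps>0$. There is an admissible, permutation invariant payoff $g\in C^\infty(\R^n)$ with $|g(x)-\max_ix_i|\le\eps$ on $\R^n$, and a point $x_0$ at which $u$ has no second order Taylor expansion. The point $x_0$ lies on the boundary of an open set where the only optimal move is to separate the leader from all other experts.
\end{theorem}

Finally, the exponent in Theorem \ref{thm:holder} cannot in general be taken to be one. The following observation settles the $C^{2,1}(\R^n)$ question of \cite{CDM}, and corrects the statement made there for four experts.

\begin{proposition}\label{prop:lipschitz}
The Hessian of $u_n$ is Lipschitz continuous on $\R^n$ if and only if $n\le3$. For $u_4$, the estimate \eqref{eq:holder} fails with $\alpha=1$.
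\end{proposition}

\begin{remark}
We do not decide whether $u_n$ itself is $C^2$ on all of $\R^n$ for $n\ge6$; this problem from \cite{CDM,CD6} remains open. Theorem \ref{thm:holder} shows that any jump in its Hessian has size $O(|Px|^\alpha)$. Theorem \ref{thm:singular} shows that a positive answer cannot follow from convexity, symmetry and the translation property alone. It also shows that the $C^2$ regularity of $u_3$, $u_4$ and $u_5$ is destroyed by uniformly small changes of the payoff.
\end{remark}

\subsection{Outline}

Section \ref{sec:general} studies second differences along optimal trajectories for a general payoff and proves Theorem \ref{thm:everywhere}. Section \ref{sec:symmetry} brings in permutation invariance and proves Theorem \ref{thm:holder}, Corollary \ref{cor:opening} and Proposition \ref{prop:lipschitz}. Section \ref{sec:singular} proves Theorem \ref{thm:singular}.

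\section{Analysis for a general payoff}\label{sec:general}

By \cite[Section 2.3]{CDM}, the solution $u$ is convex and Lipschitz continuous, satisfies $u(x+s\one)=u(x)+s$, and is permutation invariant if $g$ is. Moreover,
\[
f:=2(u-g)
\]
is nonnegative and bounded. It is also Lipschitz continuous and constant in the direction $\one$. We therefore work on the cylinders
\[
\Cyl_r(x_0)=\{x:|P(x-x_0)|\le r\},\qquad \Cyl_r=\Cyl_r(0).
\]
If $\v$ has $k$ ones then $|P\v|^2=k(n-k)/n$, which lies in $[\frac12,\frac n4]$ unless $\v\in\{0,\one\}$.

\subsection{Optimal strategies}

\begin{definition}
A \emph{strategy from $x$} consists of a filtered probability space satisfying the usual conditions, a continuous martingale $X$ with $X_0=x$, and progressively measurable probability weights $(p_t^\v)_{\v\in\B^n}$ such that
\[
d\langle X\rangle_t=\Sigma_t\,dt,\qquad \Sigma_t=\sum_{\v\in\B^n}p_t^\v\,\v\v^T.
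\]
\end{definition}

We use two standard facts from stochastic control. The solution of \eqref{eq:pde} is the value function
\begin{equation}\label{eq:value}
u(x)=\sup\E\int_0^\infty e^{-t}g(X_t)\,dt,
\end{equation}
where the supremum is over strategies from $x$ \cite{FS,Kr80}. Also, the supremum is attained, because the admissible covariances form a compact convex set \cite{ENJ}. A strategy attaining it is called \emph{optimal}.

The Hessian bound in the next lemma is \cite[Proposition 3.2]{CD6} for the maximum regret, up to the constant.

\begin{lemma}\label{lem:basic}
We have $u\in C^{1,1}(\R^n)$, with $0\le\nabla^2u\le nfI$ and $\max_\v\v^T\nabla^2u\,\v=f$ almost everywhere. For every strategy, the processes
\begin{equation}\label{eq:mart}
u(X_t)-\frac12\int_0^tf(X_s)\,ds\qquad\text{and}\qquad e^{-t}u(X_t)+\int_0^te^{-s}g(X_s)\,ds
\end{equation}
are supermartingales. For an optimal strategy they are martingales.
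\end{lemma}

\begin{proof}
Apply dynamic programming with a constant direction $\v$ on $[0,t]$, integrate against a nonnegative test function, divide by $t$ and let $t\to0$. This gives $\partial_\v^2u\le f$ in distributions. Taking $\v=\e_i$ bounds the trace of the nonnegative matrix valued measure $\nabla^2u$ by $nf$. The equation holds wherever $u$ is twice differentiable, hence almost everywhere.

It\^o's formula, applied to mollifications of $u$, gives the supermartingale property. For an optimal strategy, the second process has expectation $u(x)$ at both $t=0$ and $t=\infty$, so it is a martingale. Its differential is $e^{-t}$ times that of the first.
\end{proof}

Let $K=n\sup f$. We define the lower second derivative and the \emph{slack} of a direction by
\[
H(x,\xi)=\liminf_{h\to0}\nabla_h^2u(x,\xi)\in[0,K|\xi|^2],\qquad a_\v(x)=f(x)-H(x,\v).
\]
These Borel functions are defined at every point. Since $f$ is continuous, Lemma \ref{lem:basic} gives
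\begin{equation}\label{eq:limsup}
\limsup_{h\to0}\nabla_h^2u(x,\w)\le f(x)\ \ \text{for all }x\in\R^n,\ \w\in\B^n.
\end{equation}
Thus $0\le a_\v\le f$, and $\v$ is optimal at $x$ exactly when $a_\v(x)=0$. The translation property gives $a_\v=a_{\one-\v}$ and $a_0=a_\one=f$.

\begin{lemma}\label{lem:super}
Let $X$ be optimal. For $h>0$ and $\xi\in\R^n$, the process
\begin{equation}\label{eq:discounted}
e^{-t}\nabla_h^2u(X_t,\xi)+\int_0^te^{-s}\nabla_h^2g(X_s,\xi)\,ds
\end{equation}
is a bounded supermartingale. For finite stopping times $\sigma\le\tau$ we have
\begin{equation}\label{eq:super}
H(X_\sigma,\xi)\ge\E\big[H(X_\tau,\xi)-K|\xi|^2(\tau-\sigma)\mid\F_\sigma\big],
\end{equation}
and the same holds with $\nabla_h^2u$ in place of $H$.
\end{lemma}

\begin{proof}
The translates $X\pm h\xi$ are strategies. Adding their supermartingales from \eqref{eq:mart} and subtracting twice the martingale for $X$ gives \eqref{eq:discounted}. Since $\nabla_h^2g\ge0$ and $e^{-s}\ge1-s$, optional stopping gives \eqref{eq:super} for $\nabla_h^2u$. Now take the infimum over rational $h<h_0$ and let $h_0\to0$.
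\end{proof}

\subsection{Blow-ups}

A \emph{blow-up} of $u$ at $x$ is a limit in $C^1_{\rm loc}$ of the functions
\[
\psi_h(y)=h^{-2}\big(u(x+hy)-u(x)-h\nabla u(x)\cdot y\big)
\]
along a sequence $h\to0$. Every such sequence has a convergent subsequence. A blow-up $\psi$ is convex, satisfies $0\le\psi\le\frac K2|y|^2$, and has $\partial_\w^2\psi\le f(x)$ on every line in a direction $\w\in\B^n$. In particular $\psi(t\w)\le\frac12f(x)t^2$.

The proof of the next lemma follows the pattern of the Cheeger--Gromoll splitting argument \cite{CG}.

\begin{lemma}\label{lem:split}
If $\v$ is optimal at $x$ and $\psi$ is a blow-up at $x$, then there is $b\in\R^n$ such that
\[
\psi(y+t\v)=\psi(y)+t\,b\cdot y+\tfrac12f(x)t^2\ \ \text{for all }y\in\R^n,\ t\in\R.
\]
If $b$ is the same for all blow-ups, then $\partial_\v u$ is differentiable at $x$ with gradient $b$, and $b\cdot\v=f(x)$.
\end{lemma}

\begin{proof}
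Optimality gives $\psi(t\v)+\psi(-t\v)=f(x)t^2$, so $\psi(t\v)=\frac12f(x)t^2$. The function $\chi_y(t)=\psi(y+t\v)-\frac12f(x)t^2$ is concave, and $\chi_y+\chi_{-y}\ge0$ by the convexity of $\psi$. A nonnegative concave function on $\R$ is constant, so $\chi_y$ is affine. That is,
\[
\psi(y+t\v)=\psi(y)+t\,\partial_\v\psi(y)+\tfrac12f(x)t^2.
\]
The left side is convex in $y$ for every $t$. Sending $t\to\pm\infty$ shows that $\partial_\v\psi$ is affine, so $\partial_\v\psi(y)=b\cdot y$. Taking $y=\v$ gives $b\cdot\v=f(x)$. The differentiability claim follows from $\partial_\v\psi_h(y)=(\partial_\v u(x+hy)-\partial_\v u(x))/h$.
\end{proof}

We call $\v$ \emph{regular at $x$} if it is optimal at $x$ and $\partial_\v u$ is differentiable at $x$. We first find regular directions at typical times along a trajectory. Working at Lebesgue points in time is familiar from verification theorems for viscosity solutions \cite{GSZ}.

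\begin{lemma}\label{lem:typical}
Let $X$ be optimal. For almost every $t$, almost surely, every $\v$ with $p_t^\v>0$ is regular at $X_t$.
\end{lemma}

\begin{proof}
Compare the first process in \eqref{eq:mart} for $X\pm h\xi$ and for $X$, divide by $h$, and let $h\to0$. For $s<t$ this gives
\[
\big|\E[\nabla u(X_t)-\nabla u(X_s)\mid\F_s]\big|\le\operatorname{Lip}(f)(t-s).
\]
By the Doob--Meyer decomposition, $\nabla u(X)$ is the sum of a continuous martingale and a Lipschitz process. Since $\nabla u$ is Lipschitz continuous, the covariation matrix of $\nabla u(X)$ with $X$ has a bounded progressive density $\Gamma_t$.

For almost every $t$, the averages of $|p_s-p_t|+|\Gamma_s-\Gamma_t|$ over $s\in[t,t+h^2]$ tend to zero almost surely as $h\to0$. By dominated convergence, so do their conditional expectations given $\F_t$. Fix such a $t$ and a regular conditional distribution of the path $X$ given $\F_t$. We may then treat $z=X_t$, $p=p_t$, $\Sigma=\Sigma_t$ and $\Gamma=\Gamma_t$ as constants. By the martingale central limit theorem, $Z_h=(X_{t+h^2}-z)/h$ converges in conditional law to
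\[
Z=\sum_\v\sqrt{p^\v}\,G_\v\v,
\]
where the $G_\v$ are independent standard Gaussians. The fourth moments of $Z_h$ are bounded. With $\psi_h$ centered at $z$, the martingale property in \eqref{eq:mart} and the definition of $\Gamma$ give
\[
\E[\psi_h(Z_h)\mid\F_t]\to\tfrac12f(z),\qquad \E[\nabla\psi_h(Z_h)Z_h^T\mid\F_t]\to\Gamma.
\]
These limits hold almost surely along rational $h$, and so along all $h$ by continuity. Hence \emph{every} blow-up $\psi$ at $z$ satisfies
\begin{equation}\label{eq:gauss}
\E\,\psi(Z)=\tfrac12f(z),\qquad \E\,\nabla\psi(Z)Z^T=\Gamma.
\end{equation}

Fix $\v$ with $p^\v>0$, and add the summands of $Z$ one at a time, starting with that of $\v$. The summand of $\w$ raises the expectation of $\psi$ by at most $\frac12p^\w f(z)$. By \eqref{eq:gauss}, equality holds at each step. Equality at the first step forces $\psi(s\v)=\frac12f(z)s^2$ for all $s$. As this holds for every blow-up, $\v$ is optimal at $z$.

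Lemma \ref{lem:split} now provides vectors $b_\v$ with $\nabla\psi(y+s\v)=\nabla\psi(y)+sb_\v$ and $\partial_\v\psi(y)=b_\v\cdot y$, whenever $p^\v>0$. The second identity in \eqref{eq:gauss} becomes $\Gamma=\sum p^\v b_\v\v^T$, and so
\[
\Sigma\,\nabla\psi(y)=\Gamma^Ty\ \ \text{for all }y.
\]
Each $\v$ with $p^\v>0$ is in the range of $\Sigma$. Therefore $\partial_\v\psi$ does not depend on the blow-up, and $\v$ is regular at $z$.
\end{proof}

\subsection{Active directions}

We say $\v$ is \emph{active} at time $\sigma$ if $\int_\sigma^{\sigma+s}p_t^\v\,dt>0$ for every $s>0$. At any time some direction is active. If $\sigma$ is a stopping time, then this event belongs to $\F_\sigma$ by right continuity of the filtration.

\begin{lemma}\label{lem:active}
Let $X$ be optimal and let $\sigma$ be a stopping time. Almost surely on $\{\sigma<\infty\}$, every direction active at $\sigma$ is optimal at $X_\sigma$. A direction that is active at time $0$ with positive probability is regular at $X_0$.
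\end{lemma}

\begin{proof}
By truncation we may assume $\sigma$ is bounded. Let $A$ be the event that $\v$ is active at $\sigma$, and let $\tau_c=\inf\{t\ge\sigma:\int_\sigma^tp_s^\v\,ds>c\}$. Let $N$ be the Borel set where $\v$ is not regular. A change of variables and Lemma \ref{lem:typical} give
\[
\int_0^\infty\P(\tau_c<\infty,\ X_{\tau_c}\in N)\,dc=\E\int_\sigma^\infty\mathbf 1_N(X_t)\,p_t^\v\,dt=0.
\]
Choose $c_k\downarrow0$ at which the integrand on the left vanishes, and set $\sigma_k=\tau_{c_k}\wedge(\sigma+1)$. Almost surely on $A$, we have $\sigma_k\downarrow\sigma$, and $\v$ is regular at $X_{\sigma_k}$ for large $k$. Sending $k\to\infty$ in \eqref{eq:super} with $\tau=\sigma_k$ gives $H(X_\sigma,\v)\ge f(X_\sigma)$ on $A$. This proves the first claim.

Now let $\sigma=0$, $X_0=x$ and $\P(A)>0$. If $\v$ is regular at a point $z$ and $b=\nabla\partial_\v u(z)$, then integrating $\partial_\v u$ from $z\pm h\xi$ to $z\pm h(\xi+\v)$ gives
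\[
\nabla_h^2u(z,\v+\xi)=\nabla_h^2u(z,\xi)+2b\cdot\xi+f(z)+o(1).
\]
Thus $H(z,\v+\xi)\ge f(z)+2b\cdot\xi$, and $|b|\le K|\v|$. We use this at $z=X_{\sigma_k}$ in \eqref{eq:super}, conditionally on $A$, and pass to a subsequence along which the conditional mean of $b$ converges. We obtain a vector $\bar b$ with
\[
H(x,\v+\xi)\ge f(x)+2\bar b\cdot\xi\ \ \text{for all }\xi\in\R^n.
\]
On the other hand, let $\psi$ be a blow-up at $x$, with vector $b'$ from Lemma \ref{lem:split}. Then
\[
H(x,\v+\xi)\le\psi(\v+\xi)+\psi(-\v-\xi)\le f(x)+2b'\cdot\xi+K|\xi|^2.
\]
Taking $\xi$ small gives $b'=\bar b$, so $\v$ is regular at $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:everywhere}]
Take an optimal strategy from $x$. Some direction is active at time $0$ with positive probability. Lemma \ref{lem:active} and \eqref{eq:limsup} give the first claim.

Let $g$ be the maximum regret, and suppose the set $J$ of leaders at $x$ contains $i\neq j$. Assume that almost surely every direction active at time $0$ is constant on $J$. Then the experts in $J$ remain tied for the lead up to a stopping time $\tau>0$. With $\xi=\e_i-\e_j$, we have $\nabla_h^2g(X_t,\xi)=2/h$ for $t\le\tau$. By \eqref{eq:discounted},
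\[
2K\ge\nabla_h^2u(x,\xi)\ge\frac2h\,\E[1-e^{-\tau}],
\]
which is false for small $h$. Hence some regular direction at $x$ is not constant on $J$. Its images under the permutations of $J$ are also regular at $x$, and two of them differ by $\e_i-\e_j$.
\end{proof}

We will also need to know that, near a point with a Taylor expansion, a maximizing direction is used quickly.

\begin{lemma}\label{lem:flat}
Suppose $f(x_0)>0$ and $u=Q+o(|x-x_0|^2)$ for a quadratic polynomial $Q$. Let $\W=\{\w\in\B^n:\w^T\nabla^2Q\,\w=f(x_0)\}$. There is a function $\omega(r)\to0$ as $r\to0$ such that the following holds for all small $r$. Let $X$ be optimal, let $\sigma$ be a finite stopping time with $X_\sigma\in\Cyl_r(x_0)$, and let $\tau\geq\sigma$ be the next time $X$ is on $\partial\Cyl_r(x_0)$.
\begin{enumerate}[\normalfont(i)]
\item We have $\E[\tau-\sigma\mid\F_\sigma]\le2r^2$.
\item If $X_\sigma\in\Cyl_{r/2}(x_0)$, then with conditional probability at least $1-\omega(r)$, some direction in $\W$ is active at a time in $[\sigma,\tau)$.
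\end{enumerate}
\end{lemma}

\begin{proof}
For small $r$ we have $f>0$ on the cylinder. By Lemma \ref{lem:typical}, the directions $0$ and $\one$ get no weight there. So $|P(X-x_0)|^2$ has drift at least $\frac12$ on $[\sigma,\tau]$, which proves (i).

Let $U_t=\sum_{\w\notin\W}p_t^\w$. By \eqref{eq:limsup}, there is $\delta>0$ with $\w^T\nabla^2Q\,\w\le f(x_0)-\delta$ for $\w\notin\W$. By \eqref{eq:mart}, the drift of $(u-Q)(X_t)$ on $[\sigma,\tau]$ is at least $\frac12(\delta U_t-\operatorname{Lip}(f)r)$. The polynomial $Q$ inherits the translation property, so $u-Q=o(r^2)$ on the cylinder. Therefore
\[
\E\Big[\int_\sigma^\tau U_t\,dt\ \Big|\ \F_\sigma\Big]\le\kappa^2r^2
\]
for a deterministic $\kappa=\kappa(r)>0$ that tends to zero. If no direction in $\W$ is active in $[\sigma,\tau)$, then this integral equals $\tau-\sigma$. It exceeds $\kappa r^2$ with conditional probability at most $\kappa$. By Doob's inequality, $\tau-\sigma\le\kappa r^2$ has conditional probability at most $n\kappa$. We take $\omega=(n+1)\kappa$.
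\end{proof}

\section{Regularity from permutation invariance}\label{sec:symmetry}

In this section $g$ is permutation invariant. The constants $c$, $\theta$ and $C_n$ depend only on $n$, while $C$ may depend on $g$. If $f(0)=0$, then Lemma \ref{lem:basic} gives $|\nabla^2u|\le C|Px|$ and Theorem \ref{thm:holder} is immediate. So we assume $f(0)>0$.

By Theorem \ref{thm:everywhere}, some $\v\notin\{0,\one\}$ is regular at the origin. So are all its permutations, and together with $\one$ they span $\R^n$. Hence $\nabla u$ is differentiable at the origin. Its derivative commutes with permutations and annihilates $\one$, so it is a multiple $\lambda P$ of $P$. Theorem \ref{thm:everywhere} gives $\lambda\max_\w|P\w|^2=f(0)$, which is the value of $\lambda$ in \eqref{eq:holder}. Thus Lemma \ref{lem:flat} applies at the origin, with
\[
Q(x)=u(0)+\frac1n\one\cdot x+\frac\lambda2|Px|^2,
\]
and $\W$ is the set of balanced directions. From now on $r$ is small enough for that lemma to hold with $\omega(r)\le\frac12$. We write $\tau_r$ for the first time $X$ reaches $\partial\Cyl_r$.

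\subsection{A substitute for the Harnack inequality}

When a trajectory meets a hyperplane $x_i=x_j$, the second derivatives in directions related by the transposition $(i\,j)$ agree. Information about one direction therefore passes to another. The next lemma shows that enough hyperplanes are met to spread it over a whole orbit, whatever directions the adversary uses.

\begin{lemma}\label{lem:mix}
There are $\theta\in(0,\frac12)$ and $C_n$ with the following property. Let $\Xi\subset\R^n$ be an orbit of the permutation group, and let $X$ be optimal from $x\in\Cyl_{\theta r}$. Let $q:\Cyl_r\times\Xi\to[0,\infty)$ be bounded and Borel, with $q(\pi z,\pi\xi)=q(z,\xi)$ for all permutations $\pi$. Suppose that, for some $\mu\geq0$,
\begin{equation}\label{eq:q}
q(X_\sigma,\xi)\ge\E[q(X_\tau,\xi)\mid\F_\sigma]-\mu
\end{equation}
for all $\xi\in\Xi$ and all stopping times $\sigma\le\tau\le\tau_r$. Then for each $\xi_0\in\Xi$ there are a stopping time $\sigma\le\tau_{r/2}$ and an event $A\in\F_\sigma$ such that
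\[
\P(A)\ge\frac12,\qquad \E\Big[\mathbf 1_A\sum_{\xi\in\Xi}q(X_\sigma,\xi)\Big]\le C_n\big(q(x,\xi_0)+\mu\big).
\]
\end{lemma}

\begin{proof}
We construct stopping times $\sigma_k$ and $\F_{\sigma_k}$-measurable sets $\Xi_k\subset\Xi$, starting from $\sigma_0=0$ and $\Xi_0=\{\xi_0\}$. If $\Xi_k=\Xi$, we set $\sigma_{k+1}=\sigma_k$ and $\Xi_{k+1}=\Xi_k$. Otherwise, consider the first time, at or after $\sigma_k$, at which $X$ lies on a hyperplane $x_i=x_j$ whose transposition $\pi$ does not preserve $\Xi_k$. Let $\sigma_{k+1}$ be the minimum of this time and $\tau_{r/2}$. If $\sigma_{k+1}<\tau_{r/2}$ we set $\Xi_{k+1}=\Xi_k\cup\pi\Xi_k$, choosing the first such $\pi$ in a fixed ordering. If not, we set $\Xi_{k+1}=\Xi_k$. All these times are finite by Lemma \ref{lem:flat}(i).

Let $N=n!$, $\sigma=\sigma_N$ and $A=\{\sigma<\tau_{r/2}\}$. On $A$ the sets grow at every step until they fill $\Xi$, so $\Xi_N=\Xi$. Since $\pi$ fixes $X_{\sigma_{k+1}}$, enlarging the set at most doubles the sum of $q(X_{\sigma_{k+1}},\xi)$ over it. By \eqref{eq:q}, the numbers $s_k=\E\sum_{\xi\in\Xi_k}q(X_{\sigma_k},\xi)$ satisfy $s_{k+1}\le2(s_k+N\mu)$. This gives the second inequality.

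It remains to bound $\P(A)$. Suppose $\Xi_k\ne\Xi$. Call $i$ and $j$ equivalent if $i=j$ or $(i\,j)$ preserves $\Xi_k$. This is an equivalence relation, because the permutations preserving $\Xi_k$ form a group. It has at least two classes, because a nonempty proper subset of an orbit is not invariant. Let $J$ be the class of $1$ and set
\[
D(z)=\sum_{i\in J,\ j\notin J}|z_i-z_j|,\qquad\text{so that}\qquad n^{-1/2}|Pz|\le D(z)\le n^2|Pz|.
\]
None of the differences in this sum changes sign along $X$ during $[\sigma_k,\sigma_{k+1}]$. Thus $D(X)$ is a nonnegative martingale on that interval. By the maximal inequality, on the event $\{|PX_{\sigma_k}|\le\rho\}$ we have, for $\Lambda>1$,
\[
\P\Big(\max_{[\sigma_k,\sigma_{k+1}]}|PX|\ge\Lambda\rho\ \Big|\ \F_{\sigma_k}\Big)\le\frac{n^{5/2}}\Lambda.
\]
This also holds trivially when $\Xi_k=\Xi$. Choose $\Lambda=2Nn^{5/2}$ and $\theta=\frac12\Lambda^{-N}$, and apply the bound with $\rho=\Lambda^k\theta r$ for $0\le k<N$. With probability at least $\frac12$ we have $|PX|<r/2$ on $[0,\sigma]$, which implies $A$.
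\end{proof}

\subsection{The H\"older estimate}

We apply Lemma \ref{lem:mix} twice. The first application controls the balanced directions, and hence the Laplacian. The second recovers the full Hessian.

\begin{lemma}\label{lem:laplace}
There is $\beta\in(0,1)$, depending only on $n$, such that $|\Delta(u-Q)|\le C|Px|^\beta$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\Xi$ be the set of directions with $\lfloor n/2\rfloor$ ones, and set
\[
M(r)=\sup_{z\in\Cyl_r,\ \v\in\Xi}\big(f(0)-H(z,\v)\big)_+,\qquad q(z,\v)=M(r)+H(z,\v)-f(0).
\]
By \eqref{eq:super} and Lemma \ref{lem:flat}(i), $q$ satisfies the hypotheses of Lemma \ref{lem:mix} with $\mu=Cr^2$. Fix $x\in\Cyl_{\theta r}$ and $\v_0\in\Xi$, and take $\sigma$ and $A$ from that lemma. Let $\sigma'$ be the minimum of $\tau_r$ and the first time, at or after $\sigma$, at which a balanced direction is active.

By Lemma \ref{lem:flat}(ii), the event $A\cap\{\sigma'<\tau_r\}$ has probability at least $\frac14$. On it, Lemma \ref{lem:active} shows that some $\v\in\Xi$ is optimal at $X_{\sigma'}$, after passing to a complement if necessary. For this $\v$ we have $q(X_{\sigma'},\v)\ge M(r)-Cr$. Using $q\ge0$, and \eqref{eq:q} between $\sigma$ and $\sigma'$, we obtain
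\[
\frac14(M(r)-Cr)\le\E\Big[\mathbf 1_A\sum_{\v\in\Xi}q(X_{\sigma'},\v)\Big]\le C_n\,q(x,\v_0)+Cr^2.
\]
Since $x$ and $\v_0$ are arbitrary, this says that
\[
M(\theta r)\le(1-c)M(r)+Cr
\]
for some $c\in(0,1)$. Iteration gives $M(r)\le Cr^\beta$ for any $\beta\in(0,1)$ with $\theta^\beta>1-c$.

We also have $H(z,\v)\le f(z)\le f(0)+Cr$ on $\Cyl_r$, and $\v^T\nabla^2Q\,\v=f(0)$ for $\v\in\Xi$. Hence $|\v^T\nabla^2(u-Q)\v|\le Cr^\beta$ almost everywhere on $\Cyl_r$. The average of $(P\v)(P\v)^T$ over $\Xi$ is a positive multiple of $P$, so averaging proves the claim for small $|Px|$. Elsewhere it follows from the boundedness of $\nabla^2u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
We view $w=u-Q$ as a function on $\one^\perp$. Let $S(r)\geq0$ be the least constant such that $\nabla^2w\ge-S(r)P$ almost everywhere on $\Cyl_r$. By Lemma \ref{lem:laplace}, the operator norm satisfies
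\begin{equation}\label{eq:norm}
|\nabla^2w|\le\bar S:=nS(2r)+Cr^\beta\ \ \text{a.e. on }\Cyl_{2r}.
\end{equation}
Let $\Xi$ be the orbit of a unit vector $\xi_0\in\one^\perp$. We claim that, for $z\in\Cyl_{r/2}$ and all sufficiently small $h$,
\begin{equation}\label{eq:orbit}
\frac1{|\Xi|}\sum_{\xi\in\Xi}\nabla_h^2w(z,\xi)\ge-\frac12S(2r)-Cr^\beta.
\end{equation}

To see this, let $L\ge2$ and $h\le r/L$, and consider the ball of radius $Lh$ about $Pz$ in $\one^\perp$. After subtracting an affine function, $|w|\le\bar SL^2h^2$ on this ball. Let $w_0$ be the harmonic function with the same boundary values. The maximum principle and Lemma \ref{lem:laplace} give $|w-w_0|\le Cr^\beta L^2h^2$. Interior estimates bound the third derivatives of $w_0$ by $C_n\bar S/(Lh)$ on the concentric ball of radius $h$. Hence
\[
\big|\nabla_h^2w(z,\xi)-\xi^T\nabla^2w_0(Pz)\,\xi\big|\le\frac{C_n\bar S}L+CL^2r^\beta.
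\]
The average of $\xi\xi^T$ over $\Xi$ is $P/(n-1)$, so the terms involving $w_0$ average to zero. Choosing $L$ large, depending only on $n$, proves \eqref{eq:orbit}.

Now set $q(z,\xi)=S(2r)+\nabla_h^2w(z,\xi)$. This is nonnegative on $\Cyl_r\times\Xi$, and it satisfies \eqref{eq:q} with $\mu=Cr^2$ by Lemma \ref{lem:super} and Lemma \ref{lem:flat}(i). Lemma \ref{lem:mix} and \eqref{eq:orbit} give
\[
q(x,\xi_0)\ge cS(2r)-Cr^\beta\ \ \text{for all }x\in\Cyl_{\theta r},
\]
with constants independent of $\xi_0$ and $h$. Sending $h\to0$ at points where $u$ is twice differentiable, we find
\[
S(\theta r)\le(1-c)S(2r)+Cr^\beta.
\]
Iteration gives $S(r)\le Cr^\alpha$ for any $\alpha\in(0,\beta)$ with $(\theta/2)^\alpha>1-c$. Together with \eqref{eq:norm} and the boundedness of $\nabla^2u$, this proves \eqref{eq:holder}.
\end{proof}

\subsection{The maximum regret}

\begin{proof}[Proof of Corollary \ref{cor:opening}]
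By \eqref{eq:value} we have $f(0)=2u_n(0)>0$, and $\eta=n\lambda$. Integrating \eqref{eq:holder} gives $\nabla u_n(x)=\frac1n\one+\lambda Px+O(|Px|^{1+\alpha})$. The exponential weights in (i) have the same expansion. Also, \eqref{eq:holder} gives
\[
|\nabla_h^2u_n(x,\v)-\lambda|P\v|^2|\le C(|Px|+h)^\alpha
\]
at every $x$. This proves (ii), and (iii) follows because an optimal direction has score one.
\end{proof}

\begin{remark}
By \cite[Theorem 2.6]{CD6}, a rank ordered direction that is optimal everywhere groups the leader with at most one other expert. For $n\ge6$ no such direction is balanced. Corollary \ref{cor:opening}(iii) thus gives another route to the nonexistence theorem of \cite{CD6} for geometric stopping, which does not pass through the five expert solution.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:lipschitz}]
For $n\le3$, the explicit solutions are $C^2$ and have bounded third derivatives in each ordered sector. For $n=4$, set
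\[
z_1=\tfrac{x_1+x_2-x_3-x_4}{\sqrt2},\qquad z_2=\tfrac{x_1-x_2+x_3-x_4}{\sqrt2},\qquad z_3=\tfrac{x_1-x_2-x_3+x_4}{\sqrt2}.
\]
On the ordered sector $z_1\ge z_2\ge|z_3|$, the formula of \cite{BEZ}, reproduced in \cite{CDM,CD5}, expresses $u_4$ as the sum of a real analytic function on $\R^4$ and
\[
\frac1{\sqrt2}\operatorname{arctanh}(e^{-z_1})\sinh z_1\sinh z_2\sinh z_3.
\]
Therefore, as $z_1\to0$ in the sector,
\[
\partial_{z_2}\partial_{z_3}u_4(x)-\partial_{z_2}\partial_{z_3}u_4(0)=\frac1{2\sqrt2}\,z_1\log\frac1{z_1}+O(z_1).
\]
Since $z_1$ is comparable to $|Px|$, this proves both claims for $n=4$. For $n>4$, the representation \eqref{eq:value} shows that $u_n(x,-L,\dots,-L)\to u_4(x)$ locally uniformly in $x\in\R^4$ as $L\to\infty$. A global Lipschitz bound on $\nabla^2u_n$ would pass to the limit.
\end{proof}

\section{Singular solutions}\label{sec:singular}

We now prove Theorem \ref{thm:singular}. We start from a payoff that strictly favors one direction $\v$ on a large region, and add a bump that forces the adversary to use other directions nearby. We then slide a hyperplane parallel to $\v$ until it touches the set where $\v$ is not optimal. The point of contact will be singular.

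\subsection{Nondegeneracy}

Part (ii) of the next lemma is the analogue of nondegeneracy in the obstacle problem \cite{Caf}, with the slack in the role of the solution.

\begin{lemma}\label{lem:nondeg}
Let $\delta>0$. Suppose $g$ is $C^2$ near $\Cyl_r(x_0)$, and $\partial_\v^2g\ge\partial_\w^2g+\delta$ on $\Cyl_r(x_0)$ for all $\w\in\B^n\setminus\{\v,\one-\v\}$. Let $m=\sup_{\Cyl_r(x_0)}a_\v$.
\begin{enumerate}[\normalfont(i)]
\item If $X$ is optimal from $x\in\Cyl_r(x_0)$, then $a_\v(x)\le m\,\P(A)$, where $A$ is the event that $X$ reaches $\partial\Cyl_r(x_0)$ with neither $\v$ nor $\one-\v$ active at an earlier time.
\item If $m\le4\delta r^2/n$, then $a_\v(x_0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau\le\infty$ be the first time at which $X$ is on $\partial\Cyl_r(x_0)$ or one of $\v,\one-\v$ is active. Fatou's lemma in \eqref{eq:discounted} gives
\[
H(x,\v)\ge\E\Big[e^{-\tau}H(X_\tau,\v)+\int_0^\tau e^{-t}\partial_\v^2g(X_t)\,dt\Big].
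\]
By \eqref{eq:mart} and It\^o's formula for $g$,
\[
f(x)=\E\Big[e^{-\tau}f(X_\tau)+\int_0^\tau e^{-t}\sum_\w p_t^\w\,\partial_\w^2g(X_t)\,dt\Big].
\]
The directions $\v$ and $\one-\v$ have zero weight at almost every time before $\tau$. By Lemma \ref{lem:active}, $e^{-\tau}a_\v(X_\tau)$ vanishes off $A$. Subtracting, we get
\begin{equation}\label{eq:nondeg}
a_\v(x)\le m\,\E[e^{-\tau}\mathbf 1_A]-\delta\,\E[1-e^{-\tau}],
\end{equation}
which proves (i). For $x=x_0$, It\^o's formula for $e^{-t}|P(X_t-x_0)|^2$ gives
\[
r^2\,\E[e^{-\tau}\mathbf 1_A]\le\frac n4\,\E[1-e^{-\tau}].
\]
Inserting this in \eqref{eq:nondeg} proves (ii).
\end{proof}

\subsection{Construction of the payoff}

Let $d=n-1\geq2$ and $R=4n$. Choose a smooth even function $F$ on $\R$ with $F''>0$, with $F(s)=s^2/2$ for $s\ge R$, and with $\int_0^RF'\le1$. On $\R^d$ we set
\[
\gamma(y)=F(|y|),\qquad \phi(y)=\gamma(y)-\tfrac12|y|^2.
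\]
Then $\gamma$ is smooth and uniformly convex with bounded Hessian, $\phi$ vanishes for $|y|\ge R$, and
\begin{equation}\label{eq:cap}
\gamma(y)\ge\tfrac12\max\{|y|^2,R^2\}-1.
\end{equation}

As a background we use a smoothing of the maximum whose curvature decays only polynomially. It is the potential of the polynomial forecaster of Audibert and Bubeck \cite{AB}:
\[
G(x)=\min_{t>\max_ix_i}\Big(t+\sum_{i=1}^n\frac{\eps_0^2}{t-x_i}\Big),\qquad\eps_0=\frac\eps{2(n+1)}.
\]
This function is smooth, admissible and permutation invariant, and $0\le G-\max_ix_i\le\eps/2$. The minimizing $t$ solves $\sum_i\eps_0^2(t-x_i)^{-2}=1$, so $\eps_0\le t-\max_ix_i\le\sqrt n\,\eps_0$. Implicit differentiation gives
\begin{equation}\label{eq:G}
G_{x_ix_j}=c_i\mathbf 1_{i=j}-\frac{c_ic_j}{c_1+\dots+c_n},\qquad c_i=\frac{2\eps_0^2}{(t-x_i)^3}.
\end{equation}
For a large parameter $D$, we set $\delta_D=2\eps_0^2/D^3$ and define the smooth, permutation invariant payoff
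\begin{equation}\label{eq:payoff}
g(x)=G(x)+\delta_D\sum_{i=1}^n\phi\big((x_j-x_i+D)_{j\ne i}\big).
\end{equation}

We examine $g$ on the slice $x=(D,y)$, $y\in\R^d$, which determines it by the translation property. Let $\ell$ be the tangent affine function of $G(D,\cdot)$ at $y=0$, and put
\[
\hat G(y)=\frac{G(D,y)-\ell(y)}{\delta_D}.
\]
We define $\hat g$ in the same way, with the same $\ell$. By \eqref{eq:G}, $\hat G\to\frac12|y|^2$ in $C^2_{\rm loc}$ as $D\to\infty$. Moreover $|\nabla^2\hat G|\le8$ for $|y|\le D/2$, and $|\nabla^2\hat G|\le D^3/\eps_0^3$ everywhere. Hence
\begin{equation}\label{eq:growth}
|\nabla^2\hat G(y)|\le C(1+|y|^3),
\end{equation}
with $C$ independent of $D$. For large $D$ the bumps in \eqref{eq:payoff} have disjoint supports, and only the first meets any given ball of the slice. Thus $\hat g\to\gamma$ in $C^2_{\rm loc}$. In particular, $\nabla^2g\ge0$ on the support of each bump. So for large $D$ the payoff $g$ is admissible and lies within $\eps$ of the maximum regret.

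\subsection{The singular point}

\begin{proof}[Proof of Theorem \ref{thm:singular}]
Define $\hat u$ from $u$ as above, and let $\hat f=2(\hat u-\hat g)$. Up to complements, the directions on the slice are the vectors in $\{0,1\}^d$. Let $\v=(1,\dots,1)\in\R^d$, which separates the leader from the others. It has $|\v|^2=d$, while every other direction has squared length at most $d-1$. Let $\nu=(\e_1-\e_2)/\sqrt2\in\R^d$, so that $\nu\cdot\v=0$. We write $B_s$ for the open ball of radius $s$ about $0$ in $\R^d$.

\emph{Step 1: The limit $D\to\infty$.} By \eqref{eq:growth}, $\hat g$ has polynomial growth uniformly in $D$. The moments of all strategies are bounded uniformly. So by \eqref{eq:value}, $\hat u$ converges locally uniformly to the value function $U$ of the payoff $\gamma$. It\^o's formula gives $0\le2(U-\gamma)\le d\,\|\nabla^2\gamma\|_\infty$. Hence, on any fixed ball and for large $D$,
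\begin{equation}\label{eq:K1}
0\le\hat f\le K_1:=d\,\|\nabla^2\gamma\|_\infty+1,\qquad|\nabla^2\hat u|\le nK_1\ \text{ a.e.}
\end{equation}

By \eqref{eq:cap}, $\gamma(R\nu+s\e_1)\ge\frac12R^2+Rs_+/\sqrt2-1$. A standard Brownian motion $W$ satisfies $\E\int_0^\infty e^{-t}(W_t)_+\,dt=1/(2\sqrt2)$. Using the constant direction $\e_1$, we therefore get
\begin{equation}\label{eq:gain}
U(R\nu)\ge\frac{R^2}2+\frac R4-1=\frac{R^2}2+d.
\end{equation}

\emph{Step 2: A supporting hyperplane.} Let $\rho=n\sqrt{K_1}$ and $R_1=R+\rho+1$. Let $T>R_1$ be a constant to be chosen, and set $L=R_1+T\sqrt d+1$. For large $D$, the direction $\v$ satisfies the hypothesis of Lemma \ref{lem:nondeg} on $B_{L+\rho}\setminus B_R$ with $\delta=\delta_D/2$. Also $a_\v\le f\le\delta_DK_1$ there. The slice of a cylinder of radius $\rho/\sqrt n$ lies in a closed ball of radius $\rho$. So Lemma \ref{lem:nondeg}(ii) shows that $\v$ is optimal wherever $R+\rho<|y|<L$.

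Let $Z$ be the closure of $\{y\in B_L:a_\v(D,y)>0\}$. It is contained in $\overline{B}_{R+\rho}$. Let $s_0$ be the least number $s\ge R$ such that $\nu\cdot y\le s$ on $Z$, and set
\[
\Omega=\{y\in B_{R_1}:\nu\cdot y>s_0\}.
\]

\emph{Step 3: The solution on $\Omega$.} Define
\[
V(y)=\frac1{\sqrt2}\int_\R e^{-\sqrt2|s|}\,\hat G(y+s\v)\,ds.
\]
Then $V-\frac12\partial_\v^2V=\hat G$. By \eqref{eq:growth}, $V\to\frac12|y|^2+\frac d2$ in $C^2_{\rm loc}$ as $D\to\infty$. Let $w=\hat u-V$. By \eqref{eq:K1} and interpolation, for large $D$ the $C^{1,1}(B_L)$ norm of $w$ is bounded by a constant that does not depend on $T$.

On $B_L\cap\{\nu\cdot y>s_0\}$, the direction $\v$ is optimal at every point and $\hat g=\hat G$. So $w=\frac12\partial_\v^2w$ on every segment in this set that is parallel to $\v$. Write $y\in\Omega$ as $\zeta+t\v$ with $\zeta\perp\v$. Since $\nu\cdot\v=0$, the whole segment from $\zeta-T\v$ to $\zeta+T\v$ lies in the set, and so
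\[
w(\zeta+t\v)=\frac{\sinh(\sqrt2(T+t))\,w(\zeta+T\v)+\sinh(\sqrt2(T-t))\,w(\zeta-T\v)}{\sinh(2\sqrt2T)}.
\]
As $|t|\le R_1$, it follows that $|w|+|\nabla^2w|\le Ce^{-\sqrt2T}$ almost everywhere on $\Omega$. Choosing $T$ large, and then $D$ large, we obtain
\begin{equation}\label{eq:outer}
\Big|\hat u-\frac{|y|^2}2-\frac d2\Big|+|\nabla^2\hat u-I|\le\frac1{4d}\ \ \text{a.e. on }\Omega.
\end{equation}
For a symmetric matrix within $1/(4d)$ of the identity, $\v$ is the only maximizer of the quadratic form over $\{0,1\}^d$. Hence $\v$ is the only optimal direction on $\Omega$.

By \eqref{eq:gain}, we may also assume $\hat u(R\nu)\ge\frac12R^2+d-\frac12$. If $s_0=R$, then $R\nu\in\overline\Omega$ and this contradicts \eqref{eq:outer}. Thus $s_0>R$, and there is $y_0\in Z$ with $\nu\cdot y_0=s_0$. The set $\Omega$ contains a half ball centered at $y_0$. We take $x_0=(D,y_0)$.

\emph{Step 4: There is no Taylor expansion at $x_0$.} Let $m(r)=\sup_{\Cyl_r(x_0)}a_\v$. Since $|y_0|>R$, Lemma \ref{lem:nondeg} applies near $x_0$. The point $x_0$ is a limit of points where $a_\v>0$. Applying part (ii) at those points gives
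\begin{equation}\label{eq:lower}
m(2r)\ge2\delta_Dr^2/n\ \ \text{for all small }r.
\end{equation}

Suppose $u$ has a second order Taylor expansion at $x_0$. A quadratic form is determined by its values on a half space, so by \eqref{eq:outer} the Hessian of the expansion of $\hat u$ is within $1/(4d)$ of $I$. By \eqref{eq:limsup}, Lemma \ref{lem:flat} then applies at $x_0$, and $\W$ contains only $\v$ and its complement. Combining Lemma \ref{lem:flat}(ii) with Lemma \ref{lem:nondeg}(i) gives
\[
m(r/2)\le\omega(r)\,m(r),\qquad\text{where }\omega(r)\to0\text{ as }r\to0.
\]
For a small fixed $r_0$ we obtain $m(2^{-k}r_0)\le8^{-k}m(r_0)$ for all $k$. This contradicts \eqref{eq:lower}, which completes the proof.
\end{proof}

\section{Conclusion and future work}

For any number of experts, the prediction PDE selects an optimal direction at every state, and its solution is $C^{2,\alpha}$ at the state where the game begins. Away from that state, second derivatives can fail to exist at an interface between strategies, even for a smooth payoff close to the maximum regret.

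The main remaining question is whether this happens for the maximum regret itself when $n\ge6$. Our construction uses the curvature of the payoff through Lemma \ref{lem:nondeg}, whereas the maximum is linear in each sector, so a counterexample would need a different source of nondegeneracy. It would also be interesting to know whether Theorem \ref{thm:holder} holds for every $\alpha<1$. Our exponent deteriorates rapidly with $n$, while Proposition \ref{prop:lipschitz} rules out only $\alpha=1$.

\end{document}
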